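# Uniform Estimation of Edge Probabilities for Multi-layer Networks with Dependent Layers via Balanced Neighborhood Smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study piecewise Lipschitz multi-layer graphons with $n$ nodes and a polynomial number $K$ of layers, where all node and layer positions are latent. For independent layers, He, Huang, Jing and Li bound the mean squared error on a given layer by $\{\log n/(nK)\}^{1/3}+(\log n/n)^{1/2}$. Provided that the pieces are not too short, we obtain faster rates that hold uniformly over nodes and layers. For independent layers, the minimax rate of the largest squared entrywise error is, up to constants,
$$\min\Big\{\Big(\frac{\log n}{n}\Big)^{2/3},\ \Big(\frac{\log n}{nK}\Big)^{1/2}+\Big(\frac{\log n}{K}\Big)^2\Big\}+\frac{\sqrt{\log n}}{n}.$$
For dependent layers subject only to a covariance bound, we determine the rate within a factor $\sqrt{\log n}$. These results use exhaustive search. A polynomial-time version estimates every row of every layer at the rate $\min\{n^{-2/3},(n^2N)^{-1/4}\}+n^{-1}$, up to logarithms, where $N$ is the effective number of layers. For $K\le n^2$ independent layers, a low-degree testing bound gives evidence that polynomial-time methods cannot improve this exponent.

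**Keywords:** Multi-layer networks; Graphon; Dependent layers; Uniform error; Minimax rate.

## 1. Introduction

Many network data sets record several relations on one set of nodes, such as trade in different commodities or brain connectivity under different tasks. Link prediction in these data concerns a particular node or pair in a particular layer, and an error bound averaged over all pairs says little about such a prediction. The layers are also seldom independent: an accidental tie between two nodes tends to appear in several of them.

This paper treats both issues in the ternary graphon model $P_{ijk}=f(\xi_i,\xi_j,\eta_k)$ of He et al. [8]. Their Theorem 1 concerns independent layers, piecewise Lipschitz $f$ and $K\lesssim n^2\log n$. It states that multi-layer neighborhood smoothing satisfies, for a given layer $k$ and with high probability,
$$
n^{-2}\|\tilde P^k-P^k\|_F^2\lesssim \Big(\frac{\log n}{nK}\Big)^{1/3}+\Big(\frac{\log n}{n}\Big)^{1/2}. \tag{1}
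$$
They leave lower bounds and dependent layers as open problems.

For a single Lipschitz graphon, least squares has mean squared error $\log n/n$ [6], and singular value thresholding attains $n^{-2/3}$ [18]. Luo and Gao [12] give low-degree lower bounds. Neighborhood smoothing [20] attains $(\log n/n)^{1/2}$ in every row, and a modification is consistent entrywise [3]. Entrywise bounds for related latent variable models are known under rank or identification conditions [4, 14].

For multi-layer graphons, the closest later work is by Guo et al. [7]. They obtain a per-layer mean squared error of about $1/n+1/K$, assuming either nearly correct neighborhoods or a separation condition together with a row-wise accurate initial estimator. Song and Olhede [15] bound the integrated error of histograms with oracle labels. Dependent layers have been studied in block models [2]. None of these works gives uniform rates for multi-layer graphons.

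Our method selects neighbors by balancing. It first learns averaging operators for the nodes and the layers. It then represents each node by a spread-out mixture of other nodes that has nearly the same averaged connections. The mixture may contain dissimilar nodes, so no separation condition is needed.

We make three contributions. First, we determine the entrywise minimax rate for independent layers, including its logarithms. Second, we give polynomial-time rates and a low-degree bound with the same exponents. Third, our upper bounds and minimax lower bounds cover dependent layers. The table lists squared errors for $K\le n^2$ independent layers and pieces of fixed length, with logarithms omitted.

| Result | Loss | Rate |
|---|---|---|
| He et al. [8] | average over one layer | $(nK)^{-1/3}+n^{-1/2}$ |
| Theorems 1 and 2 (minimax) | worst entry | $\min\{n^{-2/3},(nK)^{-1/2}\}+n^{-1}$ |
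| Theorem 3 (polynomial time) | worst row | $\min\{n^{-2/3},(n^2K)^{-1/4}\}$ |
| Theorem 3 (polynomial time) | worst entry | $\min\{n^{-1/2},(n^2K)^{-1/5}\}$ |

Our optimality claims concern the uniform losses only. Averaged losses admit smaller rates, as [6] already shows.

Several ingredients come from earlier work. Mixtures of donor units are the idea of synthetic control [1], and our first seminorm is a variant of the cut norm [5]. Our spectral pilot uses Gram matrices of unfoldings and projections along tensor modes, as in [10, 19].

## 2. Methodology

### 2.1. Weighted neighborhood estimator for dependent layers

**Definition 1 (Multi-layer graphon with dependence $\kappa$).** Let $f:[0,1]^3\to[0,1]$ be symmetric in its first two arguments. Let $\xi_1,\dots,\xi_n,\eta_1,\dots,\eta_K$ be independent and uniform on $[0,1]$, and put $P_{ijk}=f(\xi_i,\xi_j,\eta_k)$. Given these positions, the vectors $A_{ij\cdot}=A_{ji\cdot}\in\{0,1\}^K$, $i<j$, are independent and satisfy
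$$\mathbb E A_{ij\cdot}=P_{ij\cdot},\qquad \operatorname{Cov}(A_{ij\cdot})\preceq\kappa I_K,$$
where $1\le\kappa\le K$. The effective number of layers is $N=K/\kappa$.

For independent layers we take $\kappa=1$. The covariance condition holds if each layer is correlated with at most $\kappa-1$ others, which need not be known. For $\kappa=K$ it imposes nothing.

Throughout, $\ell=\log n$, $K\le n^{c_0}$ for a fixed $c_0$, and $n$ is sufficiently large. Constants depend only on $c_0$, a fixed probability exponent $\gamma>0$, and the Lipschitz constant $L$ below. The constant $C_0=C_0(c_0,\gamma)\ge1$ is sufficiently large.

For $x\in\mathbb R^d$, put $|x|_2=\|x\|_2/\sqrt d$ and $|x|_\infty=\max_j|x_j|$. Our losses are
$$d_q(\hat P,P)=\max_{i,k}|\hat P_{i\cdot k}-P_{i\cdot k}|_q,\qquad q\in\{2,\infty\}.$$
Both dominate the loss in (1), since $\max_k n^{-2}\|\hat P^k-P^k\|_F^2\le d_2^2\le d_\infty^2$.

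Split the nodes deterministically into six *groups* whose sizes differ by at most one. For a bandwidth $h\ge C_0\ell/n$, set
$$
m=\lfloor nh/14\rfloor,\qquad s=\begin{cases}\lfloor Kh/2\rfloor,&Kh\ge C_0\ell,\\ 1,&\text{otherwise.}\end{cases}
$$
A probability vector on a group is *flat* if its entries are at most $1/m$. A probability vector on the layers is flat if its entries are at most $1/s$. The estimator has the form
$$
\hat P_{ijk}=\sum_{u\in U}\sum_{u'\in U'}a_{iu}\,a'_{ju'}\,A_{uu'k}, \tag{2}
$$
where $a_i$ and $a'_j$ are flat vectors on distinct groups $U$ and $U'$. Thus the other layers enter only through the choice of weights.

### 2.2. Balanced neighborhood selection for layers and nodes

Fix an ordered triple $(U,V,Z)$ of distinct groups, and write $A_{UV}$ for the subtensor on $U\times V\times[K]$. For a tensor $R$ of this shape, put
$$R(a)=\sum_u a_uR_{u\cdot\cdot}\in\mathbb R^{V\times K},\qquad R(a,y,b)=y^{\mathsf T}R(a)b.$$
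The product $R\times_tW$ applies the matrix $W$ to the $t$th index, and $\mathcal M_t(R)$ is the unfolding whose rows carry that index. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_{\max}$ for the largest absolute entry. Let $\mathcal Y_\infty$ be the set of flat vectors on $V$, and let $\mathcal Y_2=\{y:\|y\|_2\le|V|^{-1/2}\}$.

The selection uses a pilot estimate $T$ of $P_{UV}$ and a seminorm $\|\cdot\|_\diamond$, both specified in Section 2.3. The seminorm satisfies
$$
|R(a,y,b)|\le\|R\|_\diamond\le\|R\|_{\max},\qquad \|R\times_tW\|_\diamond\le\|R\|_\diamond \tag{3}
$$
for flat $a$ and $b$, $y\in\mathcal Y_q$, and doubly stochastic $W$.

First choose a node smoother $W_2$ and a layer smoother $W_3$ by
$$
W_t\in\arg\min\{\|T-T\times_tW\|_\diamond:\ W\text{ doubly stochastic with flat rows}\},\qquad t=2,3. \tag{4}
$$
For $X\in\mathbb R^{V\times K}$, define the seminorm $[X]=\max_k|W_2XW_3^{\mathsf T}e_k|_q$. For a node $i\notin U\cup V\cup Z$, let $A_{iV}=(A_{ijk})_{j\in V,k\le K}$ and choose
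$$
a_i\in\arg\min\{[T(a)-A_{iV}]:\ a\text{ flat on }U\}. \tag{5}
$$

### 2.3. Balanced neighborhood smoothing algorithm

Put $\lambda_\infty=(m^2s)^{-1/2}$, $\lambda_2=(m|V|s)^{-1/2}$, and
$$\theta=\frac{\ell}{n\sqrt N}+\frac{\ell^2}{n^2}.$$
We use three versions of the pilot and the seminorm.

**Version I (exhaustive, $q=\infty$).** Take $T=A_{UV}$, and let $\|R\|_\diamond$ be the maximum of $|R(a,y,b)|$ over flat $a,y,b$.

**Version II (layerwise).** Reset $s=1$. Take $T=A_{UV}$ and
$$\|R\|_\diamond=\inf_{R=R_0+R_1}\Big\{\|R_0\|_{\max}+\lambda_q\max_k\|(R_1)_{\cdot\cdot k}\|\Big\}.$$

**Version III (spectral).** Put $h_0=C_0\sqrt\theta$, $r=\lceil1/h_0\rceil$, and $X_G=\mathcal M_1(A_{GZ})$ for $G=U,V$. Let $\Pi_1$ and $\Pi_2$ project onto the leading $2r$ left and right singular vectors of $X_UX_V^{\mathsf T}$. Take $T=A_{UV}\times_1\Pi_1\times_2\Pi_2$ and
$$\|R\|_\diamond=\inf_{R=R_0+R_1+R_2+R_3}\Big\{\|R_0\|_{\max}+\lambda_q\sum_{t=1}^3\|\mathcal M_t(R_t)\|\Big\}.$$

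The first part of (3) holds because $\|y\|_1\le1$ and $\|a\|_2\|y\|_2\|b\|_2\le\lambda_q$. The second holds because each seminorm is invariant under permutations of an index, and a doubly stochastic matrix is an average of permutation matrices.

**Algorithm 1.** For each pair $(i,j)$, proceed as follows. The choice of groups depends only on the groups containing $i$ and $j$.

1. If $q=\infty$, choose distinct groups $U,U',V,Z$ containing neither $i$ nor $j$. Compute $a_i$ from $(U,V,Z)$ and $a'_j$ from $(U',V,Z)$ by (4) and (5).
2. If $q=2$, let $U'$ be the group of $j$, and choose three other groups $U,V,Z$ not containing $i$. Compute $a_i$ from $(U,V,Z)$. Let $a'_j$ be row $j$ of the smoother $W_2$ computed from $(V,U',Z)$.
3. Return (2) for every $k$.

Version I involves exponentially many constraints. In Versions II and III, (4) and (5) are semidefinite programs of polynomial size. Solving them to additive accuracy $1/n$ adds $O(1/n)=O(h)$ to the bounds of Lemma 1. These two versions therefore run in polynomial time.

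## 3. Theoretical properties

**Definition 2 (Piecewise Lipschitz family [8]).** For $0<\delta<1$ and $L>0$, a graphon $f$ belongs to $\mathcal F_{\delta;L}$ if the following holds. The node axis and the layer axis can each be partitioned into intervals, called pieces, of length greater than $\delta$, and $f$ is $L$-Lipschitz in each argument on each piece.

The two Lipschitz constants of [8] are merged here, which affects only constants. A *model* is a distribution as in Definition 1 with $f\in\mathcal F_{\delta;L}$. Set $\ell_*=\ell$ for independent layers and $\ell_*=\ell^2$ otherwise, and define
$$\Psi=\min\Big\{\Big(\frac\ell n\Big)^{2/3},\ \Big(\frac{\ell}{nN}\Big)^{1/2}+\Big(\frac\ell K\Big)^2\Big\}.$$

**Theorem 1.** Let $C_0\ell/n\le h\le\delta$. In every model, with probability at least $1-n^{-\gamma}$, Version I satisfies
$$
d_\infty^2(\hat P,P)\le C\Big\{h^2+\frac{\ell\min(1,\kappa/s)}{nh}+\frac{\ell_*}{(nh)^2}\Big\}. \tag{6}
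$$
In particular, let $h_*=C_0(\Psi+\sqrt{\ell_*}/n)^{1/2}$. If $\delta\ge h_*$, the choice $h=h_*$ gives
$$\max_{i,j,k}(\hat P_{ijk}-P_{ijk})^2\le C\big(\Psi+\sqrt{\ell_*}/n\big).$$

**Theorem 2.** For each statement below and each estimator $\hat P$, there is a model in which the stated inequality holds with probability at least $c>0$. If $\kappa=1$, the model can be chosen with independent layers.

(i) For every $\delta$, $\ d_\infty^2(\hat P,P)\ge c(\Psi+\sqrt\ell/n)$.

(ii) If $n^{-3/4}\le\delta\le1/200$, then $d_\infty^2(\hat P,P)\ge c\Big\{\dfrac{\ell}{n\delta(1+N\delta)}+\dfrac{\ell}{(n\delta)^2}\Big\}$.

(iii) If $N\le n$, then $d_2^2(\hat P,P)\ge c\min\{n^{-2/3},(nN)^{-1/2}\}$.

Suppose that $\delta\ge h_*$. The entrywise bounds then match up to constants for independent layers, and also for dependent layers when $N\le n/\ell$. In the remaining case they differ by at most a factor of order $\sqrt\ell$. Apart from logarithms, additional layers start to help at $N=n^{1/3}$ and stop helping at $N=n$. The term $(\ell/K)^2$ comes from layers whose latent positions happen to be isolated.

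The condition $\delta\ge h_*$ holds whenever $\delta\ge C(\ell/n)^{1/3}$. Shorter pieces are allowed in [8], and part (ii) quantifies their unavoidable cost in the entrywise loss. For every $\delta\ge n^{-3/4}$, the bound (6) with $h=\min(\delta,h_*)$ is optimal within a factor of order $\ell$.

If $L$ and $\delta\ge h_*$ are known, Version I does not need $\kappa$, by the following variant of Lepski's rule [11]. The proof of Theorem 1 gives $d_\infty(\hat P_h,P)\le C_1h$ simultaneously for all $h\ge h_*$ in the grid $\{2^{-j}\delta\}\cap[C_0\ell/n,\delta]$. Choose the smallest grid point $\hat h$ such that $d_\infty(\hat P_{\hat h},\hat P_h)\le2C_1h$ for all larger grid points $h$. The smallest grid point that is at least $h_*$ qualifies, so $d_\infty(\hat P_{\hat h},P)\le6C_1h_*$.

We next turn to polynomial-time estimation. Define
$$\Phi_2=\min\{(\ell/n)^{2/3},\theta^{1/2}\},\qquad \Phi_\infty=\min\{n^{-1/2},\theta^{2/5}\}.$$

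**Theorem 3.** Let $q\in\{2,\infty\}$ and $h=\Phi_q^{1/2}\le\delta$. Use Version II if the first term attains the minimum in $\Phi_q$, and Version III otherwise. This estimator runs in polynomial time. In every model, with probability at least $1-n^{-\gamma}$,
$$d_q^2(\hat P,P)\le C\Phi_q.$$

The row-wise rate $\Phi_2$ is always of smaller order than the right side of (1). For independent layers and $K=o(n^2/\ell^2)$, it is of smaller order than each of the two terms separately. Indeed, the ratio of $\theta^{1/2}$ to the first term is of order $(K\ell^2/n^2)^{1/12}$. By Theorem 2(iii), $\Phi_2$ is minimax up to logarithms when $N\le n^{1/3}$. The next result addresses the remaining gap between the polynomial-time and minimax rates.

**Theorem 4.** Let the layers be independent, $K\le n^2$ and $D\ge1$. Put
$$\varphi_2=\min\{n^{-2/3},(n^2K)^{-1/4}\},\qquad \varphi_\infty=\min\{n^{-1/2},(n^2K)^{-1/5}\}.$$
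For each $q\in\{2,\infty\}$ there is a graphon $f\in\mathcal F_{\delta;L}$ with a single piece that has the following properties. The subscript $0$ refers to the constant graphon $1/2$.

(i) Under $f$, $\ d_q(P,1/2)\ge c\sqrt{\varphi_q}/(D\ell)$ with probability at least $1/2$.

(ii) Every polynomial $g(A)$ of degree at most $D$ satisfies $|\mathbb E_fg-\mathbb E_0g|\le C\ell^{-1}(\operatorname{Var}_0g)^{1/2}$.

By (i), an estimator whose squared error is $o(\varphi_q/(D\ell)^2)$ with high probability gives a test with level $o(1)$ and power at least $1/2-o(1)$. By (ii) with $D=\lceil\ell^2\rceil$, the low-degree heuristic [9] predicts that no such test runs in polynomial time. Since $\varphi_q$ and $\Phi_q$ agree up to logarithms, this is evidence that both exponents in Theorem 3 are computationally optimal. The heuristic itself is conjectural.

## 4. Proofs

For the upper bounds, write $E=A-P$. "With high probability" means with probability at least $1-n^{-\gamma'}$, where $\gamma'$ is a constant large enough for the polynomially many union bounds below.

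Divide each piece into intervals with lengths in $[h,2h]$, called *cells*. If $s=1$, we instead regard each layer as its own cell. By Chernoff's inequality, with high probability every node cell contains between $nh/14$ and $nh$ nodes of each group, and every layer cell contains at least $s$ layers. We condition on latent positions with this property, which has three consequences.

- Uniform distributions on a layer cell, or on the nodes of one group in a node cell, are flat.
- Moving one index within its cell changes $P_{ijk}$ by at most $\Delta=2Lh$.
- From any group to any other there is a cell-preserving map that is at most $14$-to-one.

For Version III we also condition on the corresponding event for node cells of width $h_0$.

**Lemma 1.** Fix a triple $(U,V,Z)$ and put $\rho=\|T-P_{UV}\|_\diamond$.

(a) For $i\notin U\cup V\cup Z$, let $\nu_i=[E_{iV}]$ and $g_i(j,k)=\sum_ua_{iu}P_{ujk}-P_{ijk}$. For every group $G$ and layer $k$,
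$$|(g_i(j,k))_{j\in G}|_q\le C(h+\rho+\nu_i).$$

(b) If $q=2$, then $|(W_2-I)(P_{ijk})_{j\in V}|_2\le C(h+\rho)$ for all $i\in[n]$ and all $k$.

*Proof.* In tensor expressions we abbreviate $P_{UV}$ to $P$. The matrix $W_t^*$ that averages within cells is feasible in (4), and $\|P-P\times_tW_t^*\|_{\max}\le\Delta$. By (3) and the minimality of $W_t$,
$$
\|P-P\times_tW_t\|_\diamond\le2\rho+\|T-T\times_tW_t^*\|_\diamond\le4\rho+\Delta. \tag{7}
$$
Hence $\bar P=P\times_2W_2\times_3W_3$ satisfies $\|P-\bar P\|_\diamond\le8\rho+2\Delta$.

We have $[X]\le\|X\|_{\max}$, and $[R(a)]\le\|R\|_\diamond$ for flat $a$. The latter follows from (3), because the rows of both smoothers are flat and, for $q=2$, because $\|W_2\|\le1$.

Let $a^*$ be uniform on the nodes of $U$ in the cell of $i$. Then $[T(a^*)-A_{iV}]\le\rho+\Delta+\nu_i$, and by (5) the same bound holds for $a_i$. Therefore
$$[P(a_i-a^*)]\le4\rho+2\Delta+2\nu_i.$$
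For $y\in\mathcal Y_q$ and flat $b$, we have $|\bar P(a_i-a^*,y,b)|\le[P(a_i-a^*)]$. It follows that
$$|P(a_i-a^*,y,b)|\le[P(a_i-a^*)]+2\|P-\bar P\|_\diamond\le20\rho+6\Delta+2\nu_i.$$
Replacing $P(a^*)$ by $P_{iV}$ gives
$$\Big|\sum_{j\in V}\sum_{k'} y_jb_{k'}\,g_i(j,k')\Big|\le20\rho+7\Delta+2\nu_i.$$

The function $g_i$ changes by at most $2\Delta$ when one argument moves within its cell. Take $b$ uniform on the cell of $k$. For $q=\infty$, take $y$ uniform on each cell of $V$ in turn, and for $q=2$, maximize over $\mathcal Y_2$. This proves (a) for $G=V$. The cell-preserving map $G\to V$ extends it to every group.

For (b), define $a^*$ and $b$ in the same way. The vector $(P_{ijk})_{j\in V}$ is within $2\Delta$ of $P(a^*)b$ in every entry. Moreover, $|(W_2-I)P(a^*)b|_2\le4\rho+\Delta$ by (3) and (7). ∎

Put $\mu=\min(1,\kappa/s)$ and $\omega^2=\mu\ell/m+\ell_*/m^2$. For a fixed flat $b$, Definition 1 gives
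$$
|\langle b,E_{ij\cdot}\rangle|\le1,\qquad \operatorname{Var}\langle b,E_{ij\cdot}\rangle\le\mu. \tag{8}
$$

**Lemma 2.** Let $\bar\rho$ be the maximum of $\rho$ over all triples of groups. With high probability, $d_q(\hat P,P)\le C(h+\bar\rho+\omega)$.

*Proof.* The smoothers for $(U,V,Z)$ use only edges inside $U\cup V\cup Z$, so they are independent of $E_{iV}$. Given the smoothers, each entry of $W_2E_{iV}W_3^{\mathsf T}$ has the form $\sum_jy_j\langle b,E_{ij\cdot}\rangle$ with flat $y$ and $b$. By (8) and Bernstein's inequality, its absolute value is at most $C(\sqrt{\mu\ell/m}+\ell/m)$ with high probability. For independent layers, Hoeffding's inequality gives $C\sqrt{\ell/(ms)}$. In both cases $\nu_i\le C\omega$.

Every node pair used to compute the weights in (2) has an endpoint in $V\cup Z$. The weights are therefore independent of $A_{UU'}$. Hoeffding's inequality within layer $k$ bounds the noise in (2) by $C\sqrt\ell/m\le C\omega$.

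The remaining error is
$$\sum_{u'\in U'}a'_{ju'}\,g_i(u',k)+\Big(\sum_{u'\in U'}a'_{ju'}P_{iu'k}-P_{ijk}\Big).$$
For $q=\infty$, apply Lemma 1(a) to $i$ in the first term. By the symmetry of $f$, it also applies to $j$ in the second term.

For $q=2$, view both terms as vectors indexed by $j\in U'$. The first is a doubly stochastic matrix applied to $(g_i(u',k))_{u'\in U'}$, so Lemma 1(a) bounds it. Lemma 1(b) for the triple $(V,U',Z)$ bounds the second. Combining the six groups $U'$ finishes the proof. ∎

**Lemma 3.** With high probability, $\bar\rho\le C\omega$ in Version I, and $\bar\rho\le C\lambda_q\sqrt n$ in Version II.

*Proof.* In Version I, the maximum defining $\|E_{UV}\|_\diamond$ is attained at extreme points. These are uniform distributions on sets of sizes $m$, $m$ and $s$, and there are at most $n^{2m}K^s$ such triples. For independent layers, Hoeffding's inequality and a union bound give $\rho^2\le C(m+s)\ell/(m^2s)\le C\omega^2$.

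For dependent layers we use Talagrand's inequality in the following form [13]. Let $F$ be the maximum of finitely many absolute sums $|\sum_eg_e(X_e)|$, where the $X_e$ are independent. Suppose that all summands are centered and bounded by $B$, and that each sum has variance at most $\sigma^2$. Then $F\le2\mathbb EF+C(\sigma\sqrt x+Bx)$ with probability at least $1-e^{-x}$.

Fix extreme points $a$ and $y$, and let $F=\max_b|E_{UV}(a,y,b)|$. By (8) we may take $B=m^{-2}$ and $\sigma^2=\mu/m^2$. Hoeffding's inequality in each layer gives
$$\mathbb EF\le\mathbb E\max_k|E_{UV}(a,y,e_k)|\le C\sqrt\ell/m,$$
whatever the dependence between layers. Taking $x=Cm\ell$ and a union bound over $a$ and $y$ yields $\rho\le C(\sqrt{\mu\ell/m}+\ell/m)\le C\omega$.

In Version II, each layer of $E_{UV}$ has independent, centered, bounded entries. Its operator norm is thus at most $C\sqrt n$ with probability at least $1-2e^{-n}$ [17, Theorem 4.4.5]. Take $R_0=0$ in the seminorm. ∎

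**Lemma 4.** If $h_0\le\delta$, then with high probability $\bar\rho^2\le C\lambda_q^2\,n^2K\theta$ in Version III.

*Proof.* Put $\tau=n^2K\theta=\ell n\sqrt{K\kappa}+K\ell^2$. We use the matrix Bernstein inequality [16]. Let $H_e$ be independent centered matrices of polynomial dimensions with $\|H_e\|\le B$. If the two variances $\|\sum\mathbb EH_eH_e^{\mathsf T}\|$ and $\|\sum\mathbb EH_e^{\mathsf T}H_e\|$ are at most $\sigma^2$, then $\|\sum H_e\|\le C(\sigma\sqrt\ell+B\ell)$ with high probability. Our summands are always indexed by node pairs.

*Step 1: noise bounds.* For $G=U,V$, write $X_G=M_G+E_G$ with $M_G=\mathcal M_1(P_{GZ})$. Let $\Gamma$ be a fixed matrix with at most $n$ columns, made of blocks $\Gamma_z$, $z\in Z$, with $K$ rows each. Then
$$E_G\Gamma=\sum_{u\in G,z\in Z}e_uE_{uz\cdot}^{\mathsf T}\Gamma_z.$$
The two variances are at most $\kappa\|\Gamma\|_F^2$ and $n\kappa\|\Gamma\|^2$, so
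$$
\|E_G\Gamma\|\le C\big(\sqrt{n\kappa\ell}\,\|\Gamma\|+\ell\sqrt K\max_z\|\Gamma_z\|\big). \tag{9}
$$

The matrix $E_V$ has variances at most $nK$ and $n\kappa$. Each of its $|V|\times K$ blocks has variances at most $K$ and $n\kappa$. In both cases $B=\sqrt K$. Thus $\|E_V\|\le C\sqrt{nK\ell}$, and each block has norm at most $C(\sqrt{n\kappa\ell}+\ell\sqrt K)$. Since $E_U$ and $E_V$ are independent, (9) with $\Gamma=E_V^{\mathsf T}$ gives $\|E_UE_V^{\mathsf T}\|\le C\tau$.

Let $Q$ project onto the span of the rows of $M_U$ and $M_V$. This span has dimension at most $n$, and (9) applied to an orthonormal basis of it gives $\|E_GQ\|^2\le C\tau$. With $Y_G=X_GQ=M_G+E_GQ$, we obtain
$$
\|X_UX_V^{\mathsf T}-Y_UY_V^{\mathsf T}\|=\|E_U(I-Q)E_V^{\mathsf T}\|\le C\tau. \tag{10}
$$

*Step 2: the projections retain the signal.* There are at most $r$ node cells of width $h_0$. Replacing nodes by others in the same such cell changes an unfolding of $P$ by at most $2Lh_0n\sqrt K\le C\sqrt\tau$ in Frobenius norm. Hence each $Y_G$ is within $C\sqrt\tau$ in operator norm of a matrix of rank at most $r$. It follows that $Y_UY_V^{\mathsf T}$ is within $C\tau$ of a matrix of rank at most $2r$.

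By (10), the $(2r+1)$th singular value of $X_UX_V^{\mathsf T}$ is at most $C\tau$. Using (10) again,
$$\|(I-\Pi_1)Y_UY_V^{\mathsf T}\|\le C\tau.$$
The cell-preserving map $U\to V$ gives a zero-one matrix $S$ with $\|S\|^2\le14$ and $\|Y_U-SY_V\|\le C\sqrt\tau$. Therefore $x=\|(I-\Pi_1)Y_U\|$ satisfies
$$x^2\le\|(I-\Pi_1)Y_UY_V^{\mathsf T}S^{\mathsf T}\|+x\|Y_U-SY_V\|\le C\tau+Cx\sqrt\tau.$$
Thus $x\le C\sqrt\tau$, and so $\|(I-\Pi_1)M_U\|\le C\sqrt\tau$. Applying the cell-preserving map $V\to Z$ to the columns gives
$$\|(I-\Pi_1)\mathcal M_1(P_{UV})\|\le C\sqrt\tau.$$
Exchanging $U$ and $V$ gives $\|(I-\Pi_2)\mathcal M_2(P_{UV})\|\le C\sqrt\tau$.

*Step 3: decomposition of the pilot error.* Write $T-P_{UV}=R_1+R_2+R_3$, where
$$R_1=-P_{UV}\times_1(I-\Pi_1),\quad R_2=-P_{UV}\times_1\Pi_1\times_2(I-\Pi_2),\quad R_3=E_{UV}\times_1\Pi_1\times_2\Pi_2.$$
Step 2 gives $\|\mathcal M_t(R_t)\|\le C\sqrt\tau$ for $t=1,2$. The projections are independent of $E_{UV}$, and
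$$\mathcal M_3(R_3)=\sum_{u\in U,j\in V}E_{uj\cdot}(\Pi_1e_u\otimes\Pi_2e_j)^{\mathsf T}.$$
This sum has variances at most $4\kappa r^2$ and $K$, with $B=\sqrt K$. Since $r^2\le C/\theta\le Cn\sqrt N/\ell$, its squared norm is at most $C(\kappa r^2\ell+K\ell^2)\le C\tau$. Taking $R_0=0$ in the seminorm proves the lemma. ∎

**Proof of Theorem 1.** Lemmas 2 and 3 give (6). We show that its right side is at most $Ch^2$ whenever $h\ge h_*$. The last term is at most $h^2$ because $h^4\ge\ell_*/n^2$.

If the first term attains the minimum in $\Psi$, then $h^3\ge\ell/n$, which bounds the middle term by $h^2$. Otherwise $Kh\ge C_0\ell$ and $h^4\ge\ell/(nN)$. Then $\kappa/s\le C/(Nh)$, and the middle term is at most $C\ell/(nNh^2)\le Ch^2$. ∎

For the lower bounds we hide one bit in each of many latent positions. Write $H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. Suppose that the factors of two product laws have squared Hellinger distances that are each at most $1$ and sum to at most $\mathcal I$. Their affinity is then $\prod_e(1-H_e^2/2)\ge e^{-\mathcal I}$. By Le Cam's inequality, every test between them has, under a fair prior,
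$$
\text{error probability}\ \ge\ e^{-2\mathcal I}/4. \tag{11}
$$

**Lemma 5.** Let $\psi\in[0,1]^p$. There are laws $\mathbb Q_x$ on $\{0,1\}^p$, for $0\le x\le1/8$, with mean $1/2+x\psi$ and covariance at most $\kappa I$, such that
$$H^2(\mathbb Q_x,\mathbb Q_0)\le Cx^2\max(1,p/\kappa).$$
For $\kappa=1$ they are product laws.

*Proof.* For $\kappa=1$, use independent Bernoulli variables and the subadditivity of $H^2$.

Otherwise put $\sigma=\frac14\min(1,\sqrt{\kappa/p})$, and draw $\zeta$ with density $\cos^2(\pi z/2)$ on $[-1,1]$. Given $\zeta$, draw independent Bernoulli variables with mean vector $1/2+(x+\sigma\zeta)\psi$. The covariance is at most $I/4+\sigma^2\psi\psi^{\mathsf T}\preceq\kappa I$.

The square root of the density of $\zeta$ is absolutely continuous on $\mathbb R$, and its derivative has squared $L^2$ norm $\pi^2/4$. The laws of $\zeta$ and $\zeta+x/\sigma$ therefore satisfy $H^2\le\pi^2x^2/(4\sigma^2)$. The data processing inequality gives the claim. ∎

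**Lemma 6.** Let $n^{-3/4}\le h\le1/100$ and $0<\epsilon\le1/8$. Assume that $\epsilon\le Lh/3$ or $h>\delta$. Assume also that one of the following holds, with a sufficiently small constant $c_1$:

(a) $nh\epsilon^2(1+Nh)\le c_1\ell$;

(b) $nh\epsilon^2\le c_1\ell$, $K\ge n^{1/4}$ and $Kh\le\ell/20$;

(c) $(nh\epsilon)^2\le c_1\ell$ and $K\ge n$.

Then there is a model, with independent layers if $\kappa=1$, in which every estimator has $d_\infty(\hat P,P)\ge\epsilon/2$ with probability at least $1/30$.

*Proof.* Put $J=\lfloor1/(4h)\rfloor$ and $I_t=[th,(t+1)h)$ for $0\le t\le J$. Let $I_t^\circ$ be the middle third of $I_t$, and let $O=[1-h/3,1]$. Let $\phi_t$ be the trapezoid supported on $I_t$ that equals $1$ on $I_t^\circ$. If $h>\delta$, use the indicator of $I_t$ instead. In either case
$$f(u,v,w)=\frac12+\epsilon\sum_{t=1}^J\{\phi_0(u)\phi_t(v)+\phi_t(u)\phi_0(v)\}\phi_t(w)$$
belongs to $\mathcal F_{\delta;L}$.

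Let $p_t$ be the number of layers with positions in $I_t$. For each pair $(i,j)$ and each $t\ge1$, generate these layers independently from Lemma 5, with $\psi=(\phi_t(\eta_k))_{\eta_k\in I_t}$ and
$$x=\epsilon\{\phi_0(\xi_i)\phi_t(\xi_j)+\phi_t(\xi_i)\phi_0(\xi_j)\}.$$
All other entries are independent fair coins. The covariance is block diagonal, so Definition 1 holds.

*Choice of a layer interval.* In case (a), $\eta_1$ lies in some $I_t^\circ$ with $t\ge1$ with probability $Jh/3\ge0.08$. Given this, Markov's inequality shows that $p_t\le1+2Kh$ with probability at least $1/2$.

In case (b), let $X$ count the indices $t\ge1$ for which $p_t=1$ and the single layer lies in $I_t^\circ$. Then
$$\mathbb EX=JK(h/3)(1-h)^{K-1}\ge0.08Ke^{-2Kh}\to\infty,$$
$$\mathbb EX(X-1)\le J^2K^2(h/3)^2(1-2h)^{K-2}\le(1-h)^{-2}(\mathbb EX)^2.$$
Here $h\to0$, so Chebyshev's inequality gives $X>0$ with probability $1-o(1)$.

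In both cases, with probability at least $0.04$, we can choose $t\ge1$ and $k_0$ from the layer positions alone so that
$$\eta_{k_0}\in I_t^\circ,\qquad nh\epsilon^2\max(1,p_t/\kappa)\le2c_1\ell.$$

*Hidden node positions.* Reveal all layer positions, and all node positions outside $I_t^\circ\cup O$. With probability $1-o(1)$, at least $nh/3$ nodes remain hidden, at most $2nh$ nodes lie in $I_0$, and some node $u_0$ lies in $I_0^\circ$.

For hidden nodes $j$, the bits $\mathbb 1\{\xi_j\in I_t^\circ\}$ are independent and fair. The law of the data depends on the hidden positions only through these bits. The bit of $j$ affects only the pairs $(u,j)$ with $\xi_u\in I_0$, and these sets of pairs are disjoint for different $j$. We therefore face independent testing problems.

By Lemma 5, each problem has $\mathcal I\le Cc_1\ell\le\ell/16$. By (11), the probability of guessing all bits correctly is at most
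$$(1-n^{-1/8}/4)^{nh/3}=o(1).$$
But $P_{u_0jk_0}=1/2+\epsilon\,\mathbb 1\{\xi_j\in I_t^\circ\}$, so an estimator with $d_\infty<\epsilon/2$ recovers them all. This proves cases (a) and (b).

*Hidden layer positions.* In case (c), use the same $f$ with independent layers, which is allowed for every $\kappa$. Reveal all node positions, and all layer positions outside $I_1^\circ\cup O$. With probability $1-o(1)$, at least $Kh/3\ge n^{1/4}/3$ layers remain hidden, each of $I_0,I_1$ contains at most $2nh$ nodes, and each of $I_0^\circ,I_1^\circ$ contains a node.

Each hidden layer carries an independent fair bit $\mathbb 1\{\eta_k\in I_1^\circ\}$ that affects only that layer, with $\mathcal I\le C(nh\epsilon)^2\le\ell/16$. The preceding argument applies unchanged. ∎

**Proof of Theorem 2.** (i) We apply Lemma 6 with $\epsilon$ a small constant multiple of $h$. If $N>n$, then $\Psi\le2\sqrt\ell/n$, and case (c) with $h^2=\sqrt\ell/n$ suffices.

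If $N\le n$, put
$$h_1=\min\{(\ell/n)^{1/3},(\ell/(nN))^{1/4}\},\qquad h_2=\min\{(\ell/n)^{1/3},\ell/K\}.$$
Then $\sqrt\ell/n\le h_1^2$ and $\Psi\le h_1^2+h_2^2$. If $h_2\le h_1$, use case (a) with $h=h_1$. Otherwise $h_1<(\ell/n)^{1/3}$, which forces $K\ge N>(n/\ell)^{1/3}$. Case (b) then applies with $h=h_2/20$.

(ii) Take $h=2\delta$. Case (a) gives the first term. If $N\le n$, the second term is at most twice the first. If $N>n$, case (c) gives the second term.

(iii) Let $h^2=\min\{n^{-2/3},(nN)^{-1/2}\}$, and let $\epsilon$ be a small constant multiple of $h$. Let $\phi_0$, $\beta$ and $\psi$ be trapezoids as above, supported on $[0,h]$, $[1/3,2/3]$ and $[0,\max(h,1/K)]$ respectively. Put
$$f(u,v,w)=\tfrac12+\epsilon\{\phi_0(u)\beta(v)+\beta(u)\phi_0(v)\}\psi(w),$$
and generate the data using Lemma 5 as before.

With probability at least $1-e^{-1/3}-1/10$, some layer $k_0$ has $\psi(\eta_{k_0})=1$, and at most $10\max(1,Kh)$ layers lie in the support of $\psi$. Hide the node positions in $[4/9,5/9]\cup[8/9,1]$. With probability $1-o(1)$, there are at least $n/9$ hidden nodes, at most $2nh$ nodes in $[0,h]$, and a node $u_0$ with $\phi_0(\xi_{u_0})=1$.

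Each bit now has $\mathcal I\le Cnh\epsilon^2(1+Nh)\le1$. Guess the bits by thresholding $\hat P_{u_0jk_0}$ at $(1+\epsilon)/2$. By (11), the expected fraction of mistakes is at least $e^{-2}/4$. The fraction is therefore at least $e^{-2}/8$ with probability at least $e^{-2}/8$. Each mistake contributes at least $\epsilon^2/4$ to the sum of squared errors in row $(u_0,k_0)$. ∎

**Proof of Theorem 3.** In Version II, $\omega^2\le C\ell/(nh)$. Lemmas 2 and 3 give, for $q=2$ and $q=\infty$ respectively,
$$d_2^2\le C\Big(h^2+\frac{\ell}{nh}\Big),\qquad d_\infty^2\le C\Big(h^2+\frac1{nh^2}+\frac\ell{nh}\Big).$$
The choices $h=(\ell/n)^{1/3}$ and $h=n^{-1/4}$ give the claimed rates.

Now suppose that Version III is selected. For $q=2$, this implies $N>(n/\ell)^{2/3}$, while $h=\theta^{1/4}\ge(\ell/n)^{1/2}$. For $q=\infty$, it implies $N>\sqrt n$, while $h=\theta^{1/5}\ge n^{-2/5}$. In both cases $Kh\ge C_0\ell$ and $h_0\le h\le\delta$ for large $n$. Thus $s\asymp Kh$, and
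$$\omega^2\le C\Big(\frac{\ell}{nNh^2}+\frac{\ell^2}{n^2h^2}\Big)\le\frac{C\theta}{h^2}.$$
Lemmas 2 and 4 now give $d_2^2\le C(h^2+\theta/h^2)$ and $d_\infty^2\le C(h^2+\theta/h^3)$, respectively. Substituting the bandwidths finishes the proof. ∎

**Proof of Theorem 4.** Let $\chi$ be a fixed Lipschitz function on $\mathbb R$ that is supported on $[0,1]$ and antisymmetric about $1/2$. Choose it so that $|\chi|\le1$, with equality on a set of measure $9/10$. Put $h=\sqrt{\varphi_q}$, $h''=\max(h,K^{-1/2})$ and $\epsilon=h/(D\ell)$. Let $h'=1/2$ if $q=2$, and $h'=h$ if $q=\infty$. Define
$$\alpha(u)=\chi(u/h),\qquad\beta(u)=\chi((1-u)/h'),\qquad\psi(w)=\chi(w/h''),$$
$$f(u,v,w)=\tfrac12+\epsilon\{\alpha(u)\beta(v)+\beta(u)\alpha(v)\}\psi(w).$$
The Lipschitz constant of $f$ is at most $C/\ell\le L$. The definition of $\varphi_q$ and the condition $K\le n^2$ give
$$
h\ge n^{-1/2},\qquad n\sqrt K\,h^3h'h''\le1. \tag{12}
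$$

Some layer has $|\psi(\eta_k)|=1$ with probability at least $1-e^{-0.9}>0.59$. With probability $1-o(1)$, some node has $|\alpha(\xi_i)|=1$ and at least $nh'/2$ nodes have $|\beta(\xi_j)|=1$. This proves (i).

For (ii) we use the standard second moment calculation [9]. Under the constant graphon, the products $\prod_{e\in\mathcal S}(2A_e-1)$ form an orthonormal basis, where $\mathcal S$ ranges over sets of triples $e=(i,j,k)$ with $i<j$. Let $X=2P-1$ under $f$, and let $X'$ be an independent copy. By the Cauchy–Schwarz inequality, it suffices to bound
$$
\sum_{1\le|\mathcal S|\le D}\Big(\mathbb E\prod_{e\in\mathcal S}X_e\Big)^2\le\sum_{1\le d\le D}\frac{\mathbb E\langle X,X'\rangle^d}{d!} \tag{13}
$$
by $C/\ell^2$. The inequality in (13) holds because the additional terms on the right, which have repeated indices, are also squares of expectations.

Identify $\alpha,\beta,\psi$ with their vectors of sampled values, and let $\alpha',\beta',\psi'$ be those of the copy. Since $\alpha_i\beta_i=0$ for every $i$,
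$$\langle X,X'\rangle=4\epsilon^2\langle\psi,\psi'\rangle\{\langle\alpha,\alpha'\rangle\langle\beta,\beta'\rangle+\langle\alpha,\beta'\rangle\langle\beta,\alpha'\rangle\}.$$
Each inner product on the right is a sum of independent centered variables bounded by $1$. In order of appearance, the variances are at most $Kh''^2$, $nh^2$, $nh'^2$, $nhh'$ and $nhh'$. All these bounds are at least $1$. By Bernstein's inequality, such a sum with variance bound $\sigma^2\ge1$ has $L^p$ norm at most $Cp\sigma$. Hölder's inequality and (12) then give, for $d\le D$,
$$\big(\mathbb E|\langle X,X'\rangle|^d\big)^{1/d}\le Cd^3\epsilon^2n\sqrt K\,hh'h''\le\frac{Cd}{\ell^2}.$$
Since $d!\ge(d/e)^d$, the right side of (13) is at most $\sum_{d\ge1}(Ce/\ell^2)^d\le C'/\ell^2$. ∎

## 5. Discussion

Pooling layers improves the estimate of every edge probability, even when the layers are unordered and dependent. For independent layers and sufficiently long pieces, the gain in row-wise error begins at about $n^{1/3}$ layers. For our polynomial-time estimator it begins at about $n^{2/3}$ layers, and Theorem 4 suggests that this delay is inherent.

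Several questions remain. A factor $\sqrt{\log n}$ separates our entrywise bounds for dependent layers when $N$ is large, and the row-wise minimax rate is undetermined for $N>n$. The low-degree bound covers independent layers only. Finally, this study is theoretical and reports no numerical experiments. The semidefinite programs are more expensive than the algorithm of [8], and a faster method with the same guarantees would be useful.
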